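# Uniform Versus Selfish Noise Provision for Differentially Private Over-the-Air Energy Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When prosumers send their bids over the air, the artificial noise injected by one of them also hides the bids of the others. Gu, Weng, and Chen handle this coupling by giving all prosumers the same noise-to-signal ratio. We determine how much accuracy this rule loses and how much of it self-interested prosumers recover. We keep their transmission format, with exact pre-equalization and independent circularly symmetric Gaussian noise, and assume a common privacy target. The cost of a design is its price noise power, normalized so that the single-antenna optimum is one.

Under i.i.d. Rayleigh fading with $I$ prosumers and any number $N_r\ge2$ of antennas, the uniform rule costs at least $(1-o(1))I/\ln^2I$ with high probability, for every combiner and power budget. For fixed $N_r$ and unrestricted power, this bound is attained. If each prosumer instead injects the least noise that protects itself, the cost falls below $N_r+1$, given enough transmit power.

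For a prescribed combiner and unrestricted power, we also find the worst-case ratio between this equilibrium and the best centralized allocation. At a fixed receive gain, the ratio is within an additive $2$ of $N_r^{1/3}/4$. When the platform chooses the gain, its supremum over all system sizes is an explicit constant $C^\star\approx1.2653$.

## I. Introduction

Energy sharing markets let prosumers trade local surpluses at a price that a platform computes from their bids [2]. Since the price depends only on the sum of the bids, all bids can be sent at once by over-the-air (OTA) aggregation. A base station (BS) with several antennas, however, can partly separate the transmissions and learn individual net demands.

Gu, Weng, and Chen [1] address this risk with differential privacy (DP). Each prosumer adds Gaussian noise to its bid, and the calibration counts the channel noise and the noise of the other prosumers. The privacy constraints are therefore coupled. To obtain a one-dimensional calibration problem, [1] imposes a uniform noise-to-signal ratio. Its experiments show a privacy advantage over orthogonal transmission of up to 24%, increasing with the number of prosumers per antenna.

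The uniform rule raises two questions. The first is how large its advantage can become in a large market. The second concerns incentives. Prosumers are strategic when they bid, and noise consumes their transmit power. A prosumer whose privacy constraint is slack would prefer to inject less, which can expose the others. In this paper, we answer the first question asymptotically and quantify the accuracy that results when each prosumer chooses its own noise.

### A. Related Work

*1) Private OTA Aggregation:* With one receive antenna, superposition reduces the privacy loss by a factor of order $\sqrt I$ [3], and channel noise can replace artificial noise [4]. Liu, Yan, and Zhang [5] introduce the multi-antenna extractor model used in [1]. They allow different noise powers and compute a suboptimal design by alternating optimization. Reference [6] obtains privacy without artificial noise but trusts the BS. Reference [7] attains central-model accuracy with noise that is correlated across users. These works do not give *a lower bound for the uniform rule that holds for every combiner*.

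*2) Strategic Provision and Optimal Design:* Endogenous privacy levels are studied in [8]. The closest game-theoretic results concern agents who contribute data to a regression. Their equilibria are optimal experimental designs under linear costs [9], and the D-criterion aligns individual and collective interests [10]. Without channel noise, the efficiency of our game is a form of the Kiefer–Wolfowitz equivalence theorem [11]. Its log-determinant potential also underlies iterative water-filling [12]. These results do not quantify *the inefficiency that appears when channel noise supplies part of the protection*. Our comparison of an equilibrium with an optimum at a different gain is inspired by the bicriteria bound for selfish routing [13].

### B. Contributions and Organization

All results use the transmission format of [1] and a common privacy target. There are two main contributions.

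1) *Sharp Limit of the Uniform Rule:* Under Rayleigh fading with fixed $N_r\ge2$ and unrestricted power, the best uniform design costs $(1+o(1))I/\ln^2I$ with high probability. At equal price error, its privacy advantage over orthogonal transmission is thus asymptotic to $\ln I$, compared with $\sqrt I$ for one antenna.

2) *Efficiency of Selfish Provision:* With enough power, selfish provision has a cost that is bounded independently of $I$. For a prescribed combiner and unrestricted power, its worst-case inefficiency is $N_r^{1/3}/4+O(1)$ at a fixed gain. It is $C^\star\approx1.2653$ when the platform chooses the gain. Both upper bounds come with matching channel constructions.

Section II describes the model. Section III treats the uniform rule, and Section IV treats the noise provision game. Section V gives a worked example, and Section VI concludes. The proofs of the theorems are in the appendices.

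## II. Communication and Privacy Model

### A. OTA Aggregation

We recall the model of [1]. In iteration $k\le K$, prosumer $i\in\{1,\dots,I\}$ has a bid $b_i^k\in[-L,L]$. The BS receives

$$
\mathbf y^k=\sum_i\mathbf h_i\Big(s_{i,1}\frac{b_i^k}{L}+s_{i,2}n_i^k\Big)+\mathbf z^k. \tag{1}
$$

The channels $\mathbf h_i\in\mathbb C^{N_r}$ are known and constant. The noises $n_i^k\sim\mathcal{CN}(0,1)$ and $\mathbf z^k\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I)$ are independent, with $\sigma_z>0$.

The platform uses a unit combiner $\mathbf f$ with all $\mathbf f^{\mathsf H}\mathbf h_i\ne0$, and a gain $\eta>0$. It posts the price $\mathbf f^{\mathsf H}\mathbf y^k/(aI\sqrt\eta)$, where $a$ is the market sensitivity. As in the convergence theorem of [1], pre-equalization is exact:

$$
s_{i,1}=\sqrt\eta\,L/(\mathbf f^{\mathsf H}\mathbf h_i). \tag{2}
$$

The noise-to-signal ratio of prosumer $i$ is $\alpha_i=|s_{i,2}|^2/|s_{i,1}|^2$.

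### B. Privacy Constraint

For a common target $(\epsilon,\delta)$, let $A=8K\ln(1/\delta)/\epsilon^2$ and define

$$
\mathbf g_i=\frac{\mathbf h_i}{\mathbf f^{\mathsf H}\mathbf h_i},\qquad w_i=\frac{\alpha_i}{A},\qquad t=\frac{\sigma_z^2}{A\eta L^2}. \tag{3}
$$

Thus $\mathbf f^{\mathsf H}\mathbf g_i=1$, and choosing the gain is equivalent to choosing the *noise floor* $t>0$. Put

$$
\mathbf M(w)=\sum_jw_j\mathbf g_j\mathbf g_j^{\mathsf H},\qquad \boldsymbol\Sigma=t\mathbf I+\mathbf M(w),\qquad \Lambda_i=\mathbf g_i^{\mathsf H}\boldsymbol\Sigma^{-1}\mathbf g_i. \tag{4}
$$

We call $\Lambda_i$ the *leakage* of prosumer $i$.

**Definition 1.** A design $(\mathbf f,t,w)$ is *private* if $\Lambda_i\le1$ for all $i$. It is *uniform* if all $w_i$ are equal. Its *cost* is $V=t+\sum_iw_i$.

The noise in $\mathbf y^k/(\sqrt\eta L)$ has covariance $A\boldsymbol\Sigma$. Hence $\Lambda_i\le1$ is the privacy condition of [1] under the worst-case extractor.

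A sharper privacy accountant would not change the form of this condition. Moving a bid from $-L$ to $L$ in every round shifts a Gaussian observation by Mahalanobis length $\sqrt{8K\Lambda_i/A}$, and this length determines the worst-case DP guarantee [14]. Exact calibration therefore changes only $A$, and our results hold for every $A>0$.

### C. Price Error and Transmit Power

The noise in the posted price satisfies

$$
\mathbb E|e^k_{\rm noise}|^2=\frac{AL^2}{a^2I^2}\,V. \tag{5}
$$

The non-vanishing term of [1, Theorem 1] is proportional to (5). For quadratic costs and utilities, so is the limiting mean-square price error itself.

By the Cauchy–Schwarz inequality, $1=|\mathbf f^{\mathsf H}\mathbf g_i|^2\le V\Lambda_i$. Every private design thus has $V\ge1$, and equality is attainable when $N_r=1$. With orthogonal slots, the same argument applies to each bid separately and the best total cost is $I$.

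Prosumer $i$ needs transmit power $|s_{i,1}|^2+|s_{i,2}|^2=\sigma_z^2(1/A+w_i)/(t|\mathbf f^{\mathsf H}\mathbf h_i|^2)$. Every $w\in[0,1]^I$ therefore respects a power budget $P$ whenever

$$
t\ge t_P\triangleq\frac{(1+1/A)\sigma_z^2}{P\min_i|\mathbf f^{\mathsf H}\mathbf h_i|^2}. \tag{6}
$$

Power is unrestricted below unless $P$ is mentioned.

## III. Limit of the Uniform Rule

Let $V_{\rm unif}$ be the infimum of $V$ over all private uniform designs. The combiner, the gain, and the common ratio may all depend on the channels. We use the fading model of the experiments in [1].

**Theorem 1.** Let the $\mathbf h_i\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ be independent, and let $I\to\infty$.

(a) With probability $1-o(1)$,

$$
V_{\rm unif}\ge(1-o(1))\frac{I}{\ln^2I}.
$$

Both $o(1)$ terms are uniform over $N_r\ge2$.

(b) For each fixed $N_r\ge2$, $V_{\rm unif}\ln^2I/I\to1$ in probability.

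Appendix A contains the proof. Part (a) holds under every power budget, since a budget only removes designs. By (5), $\epsilon$ is proportional to $\sqrt V$ at a given price error. The advantage over orthogonal transmission is therefore $\sqrt{I/V_{\rm unif}}\le(1+o(1))\ln I$.

The cause is channel inversion. Every combiner is nearly orthogonal to some channels. Their owners must transmit strongly, which makes them conspicuous in the other receive directions. The uniform rule makes everyone inject the noise that these few prosumers need.

## IV. Selfish Noise Provision

### A. Noise Provision Game

Suppose that the platform announces only $\mathbf f$ and $t$. Each prosumer then minimizes its own noise power subject to its own privacy:

$$
\min_{w_i\ge0}\ w_i\qquad\text{s.t.}\quad\Lambda_i\le1. \tag{7}
$$

Channels and noise levels are public. The game involves no cost or utility data, so solving it consumes no privacy budget.

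**Definition 2.** A profile $w$ is a *generalized Nash equilibrium* (GNE) if each $w_i$ solves (7) given the other entries.

Define the potential and its maximum by

$$
\Psi(t,w)=\ln\det\big(\mathbf I+\mathbf M(w)/t\big)-\sum_iw_i,\qquad \Phi(t)=\max_{w\ge0}\Psi(t,w). \tag{8}
$$

**Proposition 1.** Fix the channels, the combiner, and $t>0$.

(a) The best response is $w_i=[1-1/c_i]_+<1$, where $c_i$ is the leakage of prosumer $i$ at $w_i=0$. A profile is a GNE exactly when all $\Lambda_i\le1$, with equality whenever $w_i>0$.

(b) The GNEs are the maximizers of $\Psi(t,\cdot)$. They exist, and every limit point of cyclic best responses is a GNE.

(c) All GNEs have the same matrix $\mathbf M$ and the same total noise $W(t)=\sum_iw_i$. Moreover,

$$
W(t)=\operatorname{tr}(\mathbf M\boldsymbol\Sigma^{-1})<N_r,\qquad \Phi'(t)=-W(t)/t. \tag{9}
$$

The proof, in Appendix B, is a standard potential argument. In the notation of [1], the best response is $\alpha_i=[A-1/\mathrm{SINR}_i^\star]_+$. We write $V_{\rm eq}(t)=t+W(t)$ for the equilibrium cost.

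**Corollary 1.** In the setting of Theorem 1, let $N_r\ge2$ and $P/\sigma_z^2\ge(1+1/A)I\ln I$. Fix a combiner in advance and set $t=1$. With probability $1-o(1)$, every GNE respects the power budget and costs less than every private uniform design by a factor of at least

$$
(1-o(1))\frac{I}{(N_r+1)\ln^2I}.
$$

*Proof.* The variables $|\mathbf f^{\mathsf H}\mathbf h_i|^2$ are standard exponential, so a union bound gives $\Pr(t_P>1)\le1/\ln I$. Combine $V_{\rm eq}(1)<N_r+1$ with Theorem 1(a). ∎

Since $V\ge1$, Theorem 1(b) shows that this order of improvement is the largest possible for fixed $N_r$ and unrestricted power.

### B. Efficiency at a Fixed Gain

A selfish prosumer ignores the protection that its noise gives to others. To measure the resulting loss, let $V_{\rm opt}(t)$ be the least cost of a private design with the same channels, combiner, and noise floor.

**Theorem 2.** Let $\Gamma(N_r)$ be the supremum of $V_{\rm eq}(t)/V_{\rm opt}(t)$ over all $I$, channels, combiners, and $t>0$. Then

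$$
\tfrac14N_r^{1/3}-2\le\Gamma(N_r)\le\tfrac14N_r^{1/3}+2.
$$

Appendix C contains the proof. In the lower-bound example, one group could protect everyone cheaply. That group is already protected at equilibrium and contributes nothing.

### C. Efficiency under Gain Co-Design

The platform can remove most of this loss by choosing the gain. For $\beta\in(0,1)$, let $\ell=1+(\beta-\ln(1+\beta))/\beta^2$. Fix $\beta$ as the unique solution of

$$
\beta\ell^2=(1+\beta)e^{\ell-2}, \tag{10}
$$

and define

$$
\chi=1-\beta+\beta/\ell,\qquad C^\star=\chi^{-2}. \tag{11}
$$

Numerically, $\beta\approx0.3891$, $\ell\approx1.3992$, $\chi\approx0.8890$, and $C^\star\approx1.2653$.

**Theorem 3.**

(a) Fix any channels and any private design $(\mathbf f,t_0,w^0)$ of cost $V_0$. With the same combiner, some $t\in[t_0/\chi,\,(1+\beta)t_0/\chi]$ satisfies

$$
V_{\rm eq}(t)\le C^\star V_0.
$$

(b) For every $C<C^\star$, there are channels and a private design of cost $V_0$ such that, with its combiner, $V_{\rm eq}(t)>CV_0$ for all $t>0$.

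Appendix D contains the proof. By part (a), a platform that lowers the gain by a suitable amount between 0.5 and 2 dB can leave the noise levels to the prosumers. The price noise power then exceeds that of the centralized design by at most 26.6%, for any number of prosumers and antennas.

The centralized design may use an optimized combiner. A finite power budget is also allowed. If $t_0\ge t_P$, the equilibrium in part (a) respects it. In general, raising $t_0$ to $\max\{t_0,t_P\}$ preserves privacy, so some equilibrium within the budget costs at most $C^\star(V_0+t_P)$.

## V. Case Study

The following example can be checked by hand. Take $I=12$, $N_r=2$, $\mathbf f=(1,0)^{\mathsf T}$, and $t=1$. Ten prosumers have $\mathbf g_i=(1,0)^{\mathsf T}$, and two exposed prosumers have $\mathbf g_i=(1,\pm4)^{\mathsf T}$. If each exposed prosumer injects $w$, the two leakage values are

$$
\frac1V\qquad\text{and}\qquad\frac1V+\frac{16}{1+32w}.
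$$

Setting the second value to one gives $96w^2-45w-4=0$ under the uniform rule and $32w^2-15w-8=0$ at equilibrium.

| Profile | Noise of each of the ten | Noise of each exposed prosumer | Largest leakage | Cost $V$ |
|---|---|---|---|---|
| Uniform rule | 0.545 | 0.545 | 1 | 7.54 |
| The ten stop injecting | 0 | 0.545 | 1.35 | 2.09 |
| GNE | 0 | 0.787 | 1 | 2.57 |

The ten prosumers remain private when they abandon the uniform rule, but the other two lose their guarantee. The equilibrium protects everyone at about one third of the uniform cost.

## VI. Conclusion

We have determined how far the noise calibration of [1] can be improved within its transmission format, for a common privacy target and sufficient power. There are three findings.

1. Under Rayleigh fading with fixed $N_r\ge2$, the best uniform cost is asymptotic to $I/\ln^2I$, while the equilibrium cost stays bounded.
2. At a fixed gain, the worst-case inefficiency of selfish provision is $N_r^{1/3}/4+O(1)$.
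3. Choosing the gain reduces this inefficiency to $C^\star\approx1.2653$.

The sharpness of $C^\star$ is proved for a prescribed combiner and growing arrays. We do not know whether optimizing the combiner lowers the constant. Our lower bounds do not cover correlated or noncircular noise, inexact pre-equalization, or coding across symbols.

## Appendix A: Proof of Theorem 1

We use standard net arguments [15]. The scale $\ln I/I$ below is familiar from random covering problems [16].

Put $n=N_r-1$, $\nu=(\ln I)^{-1/2}$, and $\mathbf u_j=\mathbf h_j/\|\mathbf h_j\|$. For a fixed unit vector $\mathbf f$,

$$
\Pr(|\mathbf f^{\mathsf H}\mathbf u_j|^2>x)=(1-x)^n. \tag{A.1}
$$

The normalized projection of $\mathbf u_j$ onto $\mathbf f^\perp$ is uniform on the unit sphere of $\mathbf f^\perp$ and independent of $\mathbf f^{\mathsf H}\mathbf u_j$.

Measure the distance between unit vectors by $d(\mathbf f,\mathbf f')=\min_{|z|=1}\|\mathbf f-z\mathbf f'\|$. By (A.1), a ball of radius $\rho\le1$ has measure $(\rho^2-\rho^4/4)^n$. A maximal $\rho$-separated set is therefore a $\rho$-net of size between $\rho^{-2n}$ and $(8/\rho^2)^n$.

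**Step 1: Reduction to an eigenvalue.** Let $\mathbf G=\sum_j\mathbf g_j\mathbf g_j^{\mathsf H}$ and $\mu=\min_j|\mathbf f^{\mathsf H}\mathbf u_j|$. Since $\lambda_{\max}(\mathbf G)\ge\mathbf f^{\mathsf H}\mathbf G\mathbf f=I$, a uniform design satisfies

$$
\lambda_{\max}(\boldsymbol\Sigma)=t+w_1\lambda_{\max}(\mathbf G)\le\frac VI\lambda_{\max}(\mathbf G).
$$

Privacy requires $\lambda_{\max}(\boldsymbol\Sigma)\ge\max_j\|\mathbf g_j\|^2=\mu^{-2}$. Hence

$$
V\ge I/\lambda_{\max}(\mu^2\mathbf G). \tag{A.2}
$$

**Step 2: Reduction to finitely many combiners.** Take an $I^{-1/2}$-net of size at most $(8I)^n$, and set $\theta=(1+\nu)\ln I/I$. By (A.1), every net point $\mathbf f'$ has $\min_j|\mathbf f'^{\mathsf H}\mathbf u_j|^2\le\theta$, except with probability at most

$$
(8I)^ne^{-nI\theta}=\big(8e^{-\sqrt{\ln I}}\big)^n=o(1).
$$

On this event, take any combiner $\mathbf f$ and a nearest net point $\mathbf f'$. Since $I^{-1/2}\le\nu\sqrt\theta$, we have $\mu\le(1+\nu)\sqrt\theta$ and

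$$
\mu\frac{|\mathbf f'^{\mathsf H}\mathbf u_j|}{|\mathbf f^{\mathsf H}\mathbf u_j|}\le\mu+\nu\sqrt\theta\le\sqrt{\theta'},\qquad \theta'\triangleq(1+2\nu)^2\theta.
$$

It follows that

$$
\mu^2\mathbf G\preceq\mathbf R\triangleq\sum_j\omega_j\mathbf u_j\mathbf u_j^{\mathsf H},\qquad \omega_j=\min\Big\{1,\frac{\theta'}{|\mathbf f'^{\mathsf H}\mathbf u_j|^2}\Big\}. \tag{A.3}
$$

**Step 3: Concentration.** Fix $\mathbf f'$, without conditioning on the event of Step 2. Let $\mathbf v_j$ be the normalized projection of $\mathbf u_j$ onto $\mathbf f'^\perp$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Thus

$$
\lambda_{\max}(\mathbf R)\le I\theta'+\lambda_{\max}\Big(\sum_j\omega_j\mathbf v_j\mathbf v_j^{\mathsf H}\Big). \tag{A.4}
$$

The density in (A.1) is at most $n$, so for large $I$,

$$
\mathbb E\omega_j\le n\theta'\ln(e/\theta')\le n\theta'\ln I.
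$$

For a unit vector $\mathbf e\perp\mathbf f'$, we have $\mathbb E|\mathbf e^{\mathsf H}\mathbf v_j|^{2k}=k!/(n(n+1)\cdots(n+k-1))\le k!/n^k$. Therefore $\mathbb E\exp(\nu n|\mathbf e^{\mathsf H}\mathbf v_j|^2)\le1/(1-\nu)$. Convexity in $\omega_j\in[0,1]$ and independence give

$$
\mathbb E\exp\big(\nu n\omega_j|\mathbf e^{\mathsf H}\mathbf v_j|^2\big)\le1+\frac{\nu}{1-\nu}\mathbb E\omega_j.
$$

By Markov's inequality,

$$
\Pr\Big(\sum_j\omega_j|\mathbf e^{\mathsf H}\mathbf v_j|^2>\frac{I\theta'\ln I}{1-\nu}+\frac{3\ln I}{\nu}\Big)\le I^{-3n}.
$$

The threshold here is $(1+O(\nu))\ln^2I$.

The unit sphere of $\mathbf f'^\perp$ has a Euclidean $\nu$-net of size at most $(3/\nu)^{2n}$. The largest eigenvalue of a positive semidefinite form is at most $(1-2\nu)^{-1}$ times its maximum on this net. A union bound over both nets has failure probability at most $(72\ln I/I^2)^n$.

Consequently, with probability $1-o(1)$, every net point has $\lambda_{\max}(\mathbf R)\le(1+O(\nu))\ln^2I$. All constants are independent of $n$. Equations (A.2) and (A.3) now prove part (a).

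**Step 4: Combiners that avoid all near-nulls.** For part (b), fix $n$ and reset $\theta=(1-\nu)\ln I/I$. Take a maximal $\rho$-separated set with $\rho^2=\ln^3I/I$. Call its point $\mathbf f$ *clear* if $|\mathbf f^{\mathsf H}\mathbf u_j|^2>\theta$ for all $j$. The number $J$ of clear points satisfies

$$
\mathbb EJ\ge\rho^{-2n}(1-\theta)^{nI}=(1+o(1))\big(e^{\sqrt{\ln I}}/\ln^3I\big)^n\to\infty.
$$

For distinct points, write $\mathbf f'=c\mathbf f+s\mathbf e$ with a unit vector $\mathbf e\perp\mathbf f$. Then $|s|^2\ge1-|c|\ge\rho^2/2$. If both $|\mathbf f^{\mathsf H}\mathbf u_j|^2$ and $|\mathbf f'^{\mathsf H}\mathbf u_j|^2$ are at most $\theta$, it follows that $|\mathbf e^{\mathsf H}\mathbf u_j|^2\le8\theta/\rho^2$.

For $n=1$ this is impossible when $I$ is large. For $n\ge2$, the joint density of $|\mathbf f^{\mathsf H}\mathbf u_j|^2$ and $|\mathbf e^{\mathsf H}\mathbf u_j|^2$ is at most $n^2$. In both cases the probability is at most $8n^2\theta^2/\rho^2=o(1/I)$.

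Two distinct points are therefore both clear with probability at most

$$
\big((1-\theta)^{2n}+o(1/I)\big)^I=(1+o(1))(1-\theta)^{2nI}.
$$

Chebyshev's inequality gives $J/\mathbb EJ\to1$ in probability.

**Step 5: A private uniform design.** Condition on a given point $\mathbf f$ being clear. The vectors $\mathbf g_j=\mathbf f+\sqrt{(1-x_j)/x_j}\,\mathbf v_j$ are then i.i.d. Here $x_j$ has the law (A.1) conditioned on $x_j>\theta$, and $\mathbf v_j$ is an independent uniform unit vector in $\mathbf f^\perp$. Their second moment is

$$
\mathbf Q=\mathbf f\mathbf f^{\mathsf H}+\kappa(\mathbf I-\mathbf f\mathbf f^{\mathsf H}),\qquad \kappa=\frac1{(1-\theta)^n}\int_\theta^1\frac{(1-x)^n}{x}dx=(1+o(1))\ln I.
$$

The vectors $\hat{\mathbf g}_j=\mathbf Q^{-1/2}\mathbf g_j$ satisfy

$$
\|\hat{\mathbf g}_j\|^2\le D\triangleq1+\frac1{\theta\kappa}=(1+o(1))\frac I{\ln^2I},
$$

and hence

$$
\mathbb E\Big\|\frac1I\sum_j\hat{\mathbf g}_j\hat{\mathbf g}_j^{\mathsf H}-\mathbf I\Big\|_F^2\le\frac{\mathbb E\|\hat{\mathbf g}_1\|^4}{I}\le\frac{N_rD}{I}=o(\nu^2).
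$$

Thus $\sum_j\hat{\mathbf g}_j\hat{\mathbf g}_j^{\mathsf H}\succeq(1-\nu)I\,\mathbf I$ with conditional probability $1-o(1)$.

The expected number of clear points that fail this inequality is $o(\mathbb EJ)$. By Step 4 and Markov's inequality, some clear point satisfies it with probability $1-o(1)$. For that combiner, $t=1$ and $w_i=D/((1-\nu)I)$ form a private uniform design. Its cost is $1+D/(1-\nu)$, which together with part (a) proves part (b). ∎

## Appendix B: Proof of Proposition 1

The Sherman–Morrison formula gives $\Lambda_i=c_i/(1+w_ic_i)$, which proves part (a).

The function $\Psi(t,\cdot)$ is concave and tends to $-\infty$ as $\sum_iw_i\to\infty$. Its partial derivatives are $\Lambda_i-1$. It therefore has a maximizer, and its optimality conditions are those of part (a). A best response maximizes $\Psi$ in one coordinate, in which $\Psi$ is strictly concave. For a continuously differentiable concave function that is strictly concave in each coordinate, limit points of cyclic coordinate maximization over the nonnegative orthant are maximizers [17, Prop. 2.7.1]. This proves part (b).

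Since $\sum_iw_i=\mathbf f^{\mathsf H}\mathbf M\mathbf f$, the potential is a strictly concave function of $\mathbf M$ alone. All maximizers thus share $\mathbf M$. By part (a),

$$
W(t)=\sum_iw_i\Lambda_i=\operatorname{tr}(\mathbf M\boldsymbol\Sigma^{-1})<N_r.
$$

Finally, all maximizers lie in $[0,1]^I$ and have the same derivative $\partial_t\Psi=-W(t)/t$. Hence $\Phi$ is locally Lipschitz, and Danskin's theorem [17] gives $\Phi'(t)=-W(t)/t$. ∎

## Appendix C: Proof of Theorem 2

Let $w$ be a GNE with total $W$ and matrix $\boldsymbol\Sigma$. Let $w^0$ be private at the same $t$, with total $W_0$ and cost $V_0=t+W_0$. Set $\varrho=W/V_0-1$, so that

$$
V_{\rm eq}(t)/V_0=1+\varrho+t/V_0. \tag{C.1}
$$

For the upper bound we may assume $\varrho>0$.

**Step 1: Whitening.** Define

$$
\mathbf X=\boldsymbol\Sigma^{-1/2}\mathbf M(w)\boldsymbol\Sigma^{-1/2},\quad \mathbf Y=\boldsymbol\Sigma^{-1/2}\mathbf M(w^0)\boldsymbol\Sigma^{-1/2},\quad \mathbf B=\mathbf I-\mathbf X+\mathbf Y.
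$$

Then $\mathbf 0\preceq\mathbf X\prec\mathbf I$ and $\operatorname{tr}\mathbf X=W$. Privacy of $w$ gives $\operatorname{tr}\mathbf Y\le W_0$. The matrix $\mathbf B$ is the whitened version of $t\mathbf I+\mathbf M(w^0)$. Summing the privacy constraints of $w^0$ with weights $w_i$ therefore gives

$$
\operatorname{tr}(\mathbf X\mathbf B^{-1})\le W. \tag{C.2}
$$

**Step 2: Separating the price direction.** Let $\mathbf e=\boldsymbol\Sigma^{1/2}\mathbf f$. Because $\mathbf f^{\mathsf H}\mathbf g_i=1$, we have $\mathbf e^{\mathsf H}\mathbf X\mathbf e=W$ and $\mathbf e^{\mathsf H}\mathbf B\mathbf e=V_0$.

Put $\mathbf v=\mathbf X\mathbf e/\sqrt W$ and $\mathbf X'=\mathbf X-\mathbf v\mathbf v^{\mathsf H}$. Then $\mathbf X'\succeq\mathbf 0$, $\mathbf X'\mathbf e=\mathbf 0$, and $\|\mathbf v\|\le1$. The Cauchy–Schwarz inequality gives $\mathbf v^{\mathsf H}\mathbf B^{-1}\mathbf v\ge W/V_0$.

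Choose an orthonormal eigenbasis of $\mathbf X'$ on $\mathbf e^\perp$. Let $x_k\in[0,1)$ be its $N_r-1$ eigenvalues, and let $y_k\ge0$ be the corresponding diagonal entries of $\mathbf Y$. Their sums satisfy $\bar x\ge W-1$ and $\bar y\le W_0$.

We have $\mathbf B\preceq\mathbf I-\mathbf X'+\mathbf Y$, and $(\mathbf C^{-1})_{kk}\ge1/C_{kk}$ for every positive definite $\mathbf C$. Hence (C.2) yields

$$
W\ge\frac W{V_0}+\sum_k\frac{x_k}{1-x_k+y_k}. \tag{C.3}
$$

In particular, $\varrho>0$ forces $N_r\ge2$: for $N_r=1$ we would have $W<1\le V_0$.

**Step 3: The upper bound.** Use the identity

$$
x-\frac{x}{1-x+y}=\frac y4-\frac{y(1-x)+(2x-y)^2}{4(1-x+y)}.
$$

Together with (C.3), $\bar x\ge W-1$, and the Cauchy–Schwarz inequality, it gives

$$
\varrho\le\frac{\bar y}4-\frac{(2\bar x-\bar y)^2}{4(N_r-1-\bar x+\bar y)}\le\frac{W_0}4-\frac{(2\bar x-\bar y)^2}{4N_r}.
$$

The last step uses $\bar x-\bar y\ge W-1-V_0>-1$.

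If $V_0<2$, then $\varrho\le W_0/4\le W_0/V_0$, and (C.1) is at most $2$. If $V_0\ge2$, then $2\bar x-\bar y\ge2W-2-V_0\ge2\varrho V_0$. In that case

$$
\varrho\le\frac{V_0}4-\frac{\varrho^2V_0^2}{N_r}\le\frac{N_r}{64\varrho^2}.
$$

Thus $\varrho\le N_r^{1/3}/4$, and (C.1) proves the upper bound.

**Step 4: A family of channels.** Take orthonormal vectors $\mathbf f,\mathbf e_1,\dots,\mathbf e_m,\mathbf e'_1,\dots,\mathbf e'_n$. A *group with parameters* $(r,c)$ consists of $4mn$ prosumers with channels

$$
\mathbf h=\mathbf g=\mathbf f\pm\sqrt r\,\mathbf e_j\pm\sqrt c\,\mathbf e'_l,
$$

one for each choice of $j$, $l$, and the two signs. Suppose that each group $\tau$ divides a total noise $W_\tau$ equally among its members. Then $\boldsymbol\Sigma$ is diagonal, and a group with parameters $(r,c)$ has leakage

$$
\frac1V+\frac{r}{t+\frac1m\sum_\tau W_\tau r_\tau}+\frac{c}{t+\frac1n\sum_\tau W_\tau c_\tau}. \tag{C.4}
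$$

Permutations and sign changes within each family of basis vectors preserve $\Psi$ and act transitively on each group. Averaging a maximizer over them shows that some GNE divides the noise equally within every group.

**Step 5: The lower bound.** Let $k=\lfloor(N_r^{1/3}-1)/4\rfloor$. The bound is trivial if $k=0$. Otherwise take $t=1$, $m=4k$, and $n=64k^3$, so that $1+m+n\le N_r$. Use two groups with parameters $(1,c)$ and $(2k,0)$, where

$$
\frac1c+\frac1{8k}=\Big(1-\frac1{8k^2+1}-\frac1{2k+1}\Big)^{-1}.
$$

The right side is at least $1+1/(2k)$, so $0<c\le8k/(8k+3)$.

With group totals $(8k^2,0)$, formula (C.4) equals $1$ for the first group. For the second it equals $1/(8k^2+1)+2k/(2k+1)\le1$. This profile is a GNE of cost $8k^2+1$.

With totals $(0,8k+3)$, the leakages are at most $3/(8k+3)+c\le1$ and $(4k+1)/(8k+3)\le1$. This profile is private and costs $8k+4$. Therefore

$$
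\Gamma(N_r)\ge\frac{8k^2+1}{8k+4}\ge k-\frac12\ge\frac14N_r^{1/3}-2.\qquad∎
$$

## Appendix D: Proof of Theorem 3

We first check that $\beta$ is well defined. Since $\ell=1+\int_0^1x(1+\beta x)^{-1}dx$, we have $1<\ell<3/2$ and $-1/3<d\ell/d\beta<0$. The function

$$
2\ln\ell+\ln\frac{\beta}{1+\beta}+2-\ell
$$

therefore has derivative greater than $1/2-1/3$ on $(0,1)$. It tends to $-\infty$ at $0$ and equals $2\ln(2-\ln2)>0$ at $1$. Hence (10) has a unique solution. Put

$$
\gamma=e^{\ell-2}/\ell=\ell\beta/(1+\beta).
$$

**Step 1: A scalar inequality.** For all $x,y\ge0$,

$$
\ln(1+x)+(\ell-1)\frac{x}{1+x}-\ell\frac{x}{1+y}\le\ln(1+\gamma y). \tag{D.1}
$$

To see this, set $u=1/(1+y)$ and $v=(1+x)u$. The left side minus the right side is

$$
\ln v-\ln\big(u+\gamma(1-u)\big)+(\ell-1)(1-u/v)-\ell(v-u).
$$

For fixed $v>0$, this is convex in $u\in[0,1]$. At $u=0$ it equals $\ln(\ell v)+1-\ell v\le0$. At $u=1$ it is nonpositive because $\ln v\le v-1$ and $1-1/v\le v-1$. This proves (D.1).

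**Step 2: Comparing two potentials.** Set $t_1=t_0/\chi$, $t_2=(1+\beta)t_1$, and $W_0=\sum_iw_i^0$. Let $w$ be a GNE at $t_1$. Let $x_k$ and $y_k$ be the eigenvalues of $\mathbf X=\mathbf M(w)/t_1$ and $\mathbf Y=\mathbf M(w^0)/t_0$, both in decreasing order.

The trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues [18]. Privacy of $(t_0,w^0)$ thus gives

$$
\sum_k\frac{x_k}{1+y_k}\le\operatorname{tr}\big(\mathbf X(\mathbf I+\mathbf Y)^{-1}\big)\le\frac{t_0}{t_1}W(t_1)=\chi W(t_1).
$$

By (8) and (9),

$$
\sum_k\ln(1+x_k)=\Phi(t_1)+W(t_1),\qquad \sum_k\frac{x_k}{1+x_k}=W(t_1).
$$

Evaluating $\Psi(t_2,\cdot)$ at $(\gamma t_2/t_0)w^0$, where $\gamma t_2/t_0=\ell\beta/\chi$, gives

$$
\sum_k\ln(1+\gamma y_k)\le\Phi(t_2)+\frac{\ell\beta}{\chi}W_0.
$$

Now sum (D.1) over $k$ and use $\ell(1-\chi)=\beta(\ell-1)$:

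$$
\Phi(t_1)-\Phi(t_2)+\beta(\ell-1)W(t_1)\le\frac{\ell\beta}{\chi}W_0. \tag{D.2}
$$

**Step 3: Averaging over the gain.** By (9), $\Phi(t_1)-\Phi(t_2)=\int_{t_1}^{t_2}W(t)\,dt/t$. Adding the identity $t_2-t_1+\beta(\ell-1)t_1=\ell\beta t_0/\chi$ to (D.2) yields

$$
\int_{t_1}^{t_2}V_{\rm eq}(t)\frac{dt}{t}+\beta(\ell-1)V_{\rm eq}(t_1)\le\frac{\ell\beta}{\chi}V_0.
$$

The definition of $\ell$ gives $\ln(1+\beta)=\beta-\beta^2(\ell-1)$. The total weight on the left is therefore

$$
\ln(1+\beta)+\beta(\ell-1)=\ell\beta\chi.
$$

A weighted average of $V_{\rm eq}$ over $[t_1,t_2]$ is thus at most $V_0/\chi^2$. This proves part (a).

**Step 4: A curve of channel parameters.** For part (b), we construct channels for which the equilibrium cost is asymptotically constant over this whole interval. Let $\tau_1=1-\beta$ and $\tau_2=1-\beta^2$. On $[\tau_1,\tau_2]$, define

$$
c(\tau)=\tau-\frac{\beta^2\tau}{1-\tau},\qquad r(\tau)=\frac{\tau}{1-\tau}\Big(\frac{e^\tau}{\tau}\Big)^{1/\beta^2}.
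$$

The function $c$ decreases strictly from $c_1=(1-\beta)^2$ to $0$. Differentiation and (10) give

$$
\frac{r'}r=-\frac{c'}{\tau-c},\qquad \frac{r(\tau_2)}{r(\tau_1)}=\frac{1+\beta}{\beta}e^{\ell-2}=\ell^2.
$$

For $\sigma>c_1$, let $Z(\sigma,\tau)=r(\tau)/(1-c(\tau)/\sigma)$. In the interior of the interval,

$$
\partial_\tau\ln Z=-c'\Big(\frac1{\tau-c}-\frac1{\sigma-c}\Big)
$$

has the sign of $\sigma-\tau$. The unique maximizer $\tau(\sigma)$ of $Z(\sigma,\cdot)$ is therefore the point of $[\tau_1,\tau_2]$ nearest to $\sigma$. We claim that

$$
\sigma+\frac{\beta^2}{1-c(\tau(\sigma))/\sigma}\ge1\qquad\text{for all }\sigma>c_1. \tag{D.3}
$$

For $\sigma\in[\tau_1,\tau_2]$, equality holds by the definition of $c$. For $\sigma>\tau_2$, the left side is $\sigma+\beta^2>1$. For $\sigma<\tau_1$, it equals

$$
c_1+\beta^2+(\sigma-c_1)+\frac{\beta^2c_1}{\sigma-c_1}\ge(\sqrt{c_1}+\beta)^2=1.
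$$

Now use the channels of Appendix C, Step 4, with $n=m^2$, and put $S=m/\beta^2$. Take $m+1$ equally spaced points $\tau$ from $\tau_1$ to $\tau_2$. For each, include a group with parameters $(m^2r(\tau),\,Sc(\tau))$. By (C.4), its leakage is

$$
\frac1V+\frac{r(\tau)}{z}+\frac{c(\tau)}{\sigma}, \tag{D.4}
$$

where

$$
z=\frac t{m^2}+\frac1m\sum_\tau W_\tau r(\tau),\qquad \sigma=\frac tS+\frac1{m^2}\sum_\tau W_\tau c(\tau).
$$

**Step 5: A cheap centralized design.** Let $\sigma_0=(1-\beta)\chi$, which lies in $(c_1,\tau_1)$, and set $t=S\sigma_0$. Assign all artificial noise to group $\tau_2$, with total

$$
\frac{mZ(\sigma_0,\tau_1)}{r(\tau_2)}=\frac{m\sigma_0}{\ell^2(\sigma_0-c_1)}=\frac{S\beta\chi}{\ell}.
$$

The cost is $V=S\chi^2$. We have $\sigma=\sigma_0$ and $z\ge Z(\sigma_0,\tau_1)=\max_\tau Z(\sigma_0,\tau)$, so every leakage is at most $1+1/V$. Multiplying $t$ and all noise levels by $1+1/V$ gives a private design of cost

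$$
V_0=S\chi^2+1. \tag{D.5}
$$

**Step 6: No gain gives a cheap equilibrium.** We show that

$$
\liminf_{m\to\infty}\ \inf_{t>0}V_{\rm eq}(t)/S\ge1. \tag{D.6}
$$

Suppose instead that $V_{\rm eq}(t)/S\to v<1$ along a sequence of pairs $(m,t)$ with $m\to\infty$. Choose GNEs that divide the noise equally within groups. Both $t$ and $W(t)$ are $O(m)$, so

$$
z=\frac1m\sum_\tau W_\tau r(\tau)+o(1),\qquad \sigma=\frac tS+o(1),
$$

and both quantities are bounded. Pass to a subsequence on which $z\to z_*$ and $\sigma\to\sigma_*$. Privacy of group $\tau_1$ gives $z_*>0$ and $\sigma_*>c_1$. In particular, $V\ge t\to\infty$, and some group injects noise for all large $m$.

Taking limits in (D.4) shows that $Z(\sigma_*,\tau)\le z_*$ throughout $[\tau_1,\tau_2]$. By Proposition 1(a), equality holds at every limit point of groups that inject noise. The maximizer $\tau_*=\tau(\sigma_*)$ is unique. Hence $z_*=Z(\sigma_*,\tau_*)$, and all injecting groups eventually lie in any given neighborhood of $\tau_*$.

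It follows that $W(t)/m\to z_*/r(\tau_*)$. By (D.3),

$$
v=\sigma_*+\frac{\beta^2}{1-c(\tau_*)/\sigma_*}\ge1,
$$

a contradiction. This proves (D.6). Together with (D.5), it gives $\liminf_m\inf_tV_{\rm eq}(t)/V_0\ge\chi^{-2}=C^\star$, which proves part (b). ∎
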